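\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\fro}[1]{\lVert#1\rVert_{\mathrm F}}
\def\R{{\mathbb R}}
\def\Ex{{\mathbb E}}
\def\Pb{{\mathbb P}}
\def\av{{\bm a}}
\def\bv{{\bm b}}
\def\e{{\bm e}}
\def\uv{{\bm u}}
\def\vv{{\bm v}}
\def\w{{\bm w}}
\def\x{{\bm x}}
\def\z{{\bm z}}
\def\gv{{\bm\gamma}}
\def\A{{\bm A}}
\def\B{{\bm B}}
\def\Cm{{\bm C}}
\def\D{{\bm D}}
\def\E{{\bm E}}
\def\Hm{{\bm H}}
\def\I{{\bm I}}
\def\K{{\bm K}}
\def\M{{\bm M}}
\def\Om{{\bm O}}
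\def\Pm{{\bm P}}
\def\Q{{\bm Q}}
\def\Rm{{\bm R}}
\def\Tm{{\bm T}}
\def\Um{{\bm U}}
\def\W{{\bm W}}
\def\X{{\bm X}}
\def\Z{{\bm Z}}
\def\Xim{{\bm\Xi}}
\def\Gam{{\bm\Gamma}}
\def\Lm{{\bm\Lambda}}
\def\0{{\mathbf 0}}
\def\lmin{{\underline{\lambda}}}
\def\lmax{{\bar{\lambda}}}
\def\eps{{\varepsilon}}
\def\Vr{{V_{\mathrm{rob}}}}
\def\Vk{{V_{\mathrm{kn}}}}
\def\BD{{B_{\mathrm D}}}

\begin{document}
\title{Asymptotic Optimality of Linear Controllers for Online Optimization with Gaussian Drift and Subquadratic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we ask what is lost when an online optimization algorithm is designed as one scalar linear controller acting on every coordinate of the gradient. We study a fixed, smooth, strongly convex cost in $n$ variables plus a Gaussian linear term, whose coordinates are i.i.d.\ and whose model restarts at regular intervals. The competing algorithms may be nonlinear and randomized, and may learn forever, but they keep $o(n^2)$ bits of memory. For quadratic costs we prove that, as $n\to\infty$, their best worst-case mean-square tracking error is that of a robust, periodic, linear design. For general costs, under nondegenerate noise and positive error weights, we prove that in the worst case over rotations of any given cost they do no better than a scalar linear controller with a feedforward offset. One algorithm with $O(n)$ bits, tuned by exhaustive search, comes within any fixed tolerance of this benchmark for all costs. The memory threshold is sharp: if knowing the Hessian of a quadratic lowers the worst-case error, then so do $\beta n^2$ bits, for every $\beta>0$. We also treat stationary autoregressive drift, and determine the best rate at which subquadratic memory can recover from a restart of an exact internal model with poles on the unit circle.
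\end{abstract}

\section{Introduction}\label{sec:introduction}
Many tasks in control, signal processing and learning require minimizing a cost that changes while the solver is running \cite{dallanese,simonetto}. We consider the case in which the solver measures one gradient per step and has to follow
\begin{equation}\label{eq:problem}
\x_k^*=\argmin_{\x\in\R^n} f_k(\x),\qquad f_k(\x)=f(\x)+\bv_k^\top\x .
\end{equation}
The function $f$ is fixed and unknown, while a dynamical model of $\bv_k$ is available.

Bastianello, Carli and Zampieri \cite{bcz} approached this problem by feeding the gradient to a linear controller that contains the model of $\bv_k$ and is robust to the unknown curvature. The same scalar controller acts on all coordinates, so its design does not depend on $n$ and its memory is proportional to $n$. The scalar structure is retained for stochastic models in \cite{casti}, and linear controllers are synthesized for non-quadratic costs in \cite{synthesis}.

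This architecture, however, is a choice, and there are reasons to doubt it. The function $f$ never changes and time is unlimited, so an algorithm could \emph{learn} the curvature instead of being robust to it. Moreover, exact tracking of non-quadratic costs leads to nonlinear regulators \cite{imp}. In this paper we show that \emph{in high dimension, with Gaussian drift and no preferred coordinate system, neither nonlinear feedback nor learned matrix gains help until the memory is of order $n^2$}.

The lower bounds that we know of do not decide this question. Those of \cite{temporal,wu} are proved within classes of linear algorithms, and that of \cite{madden} concerns infinite-dimensional problems and methods that move in the span of their gradients. In static optimization, bounds for arbitrary algorithms go back to \cite{nemirovski}, with randomized versions for quadratics in \cite{braverman,chewi,derezinski,shamir}; a related optimality theory for statistical estimation is given in \cite{celentano}. These results need fewer queries than variables. They say nothing about the long run in~\eqref{eq:problem}, where the algorithm eventually sees enough gradients to reconstruct a Hessian many times over. Finally, memory is known to affect the number of queries needed to solve one nonsmooth convex problem \cite{marsden,menart}. Our aim is different: we identify the optimal tracking error itself, and a class of algorithms that attains it.

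Two situations illustrate the question.

\begin{example}[Repeated transients]\label{ex:transients}
Suppose that $\bv_k$ is a ramp or a sinusoid whose parameters change from time to time, as in the piece-wise models of \cite{bcz}. A linear controller goes through an equally slow transient after every change. Can an algorithm with a comparable memory use the first million transients to shorten the next one?
\end{example}

\begin{example}[Partial curvature information]
When $n$ is large one often stores a diagonal, sparse or low-rank approximation of the Hessian, or a small learned model of it. Can such a summary improve the worst-case tracking error?
\end{example}

Our results are as follows. Unless stated otherwise, $\bv_k$ is Gaussian with i.i.d.\ coordinates and restarts every $T$ steps. The model and the curvature bounds are fixed as $n\to\infty$, and performance is the long-run mean-square error per coordinate.

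\begin{enumerate}
\item For quadratic costs, the minimax error of \emph{all} algorithms with $S$ bits, $n\ll S\ll n^2$, converges to the value of a scalar robust control problem (Proposition~\ref{pr:quadratic}, Corollary~\ref{cor:quadratic}).

\item For every smooth strongly convex $f$, under nondegenerate noise and positive weights, no algorithm with $o(n^2)$ bits asymptotically beats the best scalar linear controller with an offset on a random rotation of $f$ (Proposition~\ref{pr:general}). A single algorithm with $O(n)$ bits approaches this benchmark for all $f$ (Proposition~\ref{pr:tuning}). The lower bound extends to stable autoregressive drift without restarts (Corollary~\ref{cor:stationary}).

\item For quadratic costs, $\beta n^2$ bits strictly improve on the robust design for every $\beta>0$, unless even full knowledge of the Hessian does not (Proposition~\ref{pr:sharp}).

\item For quadratic costs of condition number $\kappa$ and an exact model with $m$ poles on the unit circle, the best decay rate after a restart with $o(n^2)$ bits is $\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^{1/m}$, however many restarts came before (Corollary~\ref{cor:rate}).
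\end{enumerate}

The proofs build on two known ideas. One is that, after a random rotation, an adaptive query can only add a Gaussian direction to those already seen. We take it from the reduction to block Krylov methods in \cite{chewi}, see also \cite{derezinski,shamir}. The other is that stored advice can be eliminated by playing many independent instances of a problem \cite{aaronson,chung}. The step that joins them here is to view every trajectory of every algorithm as the trajectory of a linear controller with random gains, and to bound its error uniformly in these gains over a number of restarts proportional to $n$.

\smallskip
\paragraph*{Outline}
Section~\ref{sec:setup} defines the problem and the linear benchmarks. Section~\ref{sec:analysis} proves their optimality and locates the memory threshold. Section~\ref{sec:rate} works out the case of an exact internal model, and section~\ref{sec:conclusions} discusses limitations.

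\paragraph*{Notation}
Bold symbols are vectors and matrices, $\norm{\cdot}$ is the Euclidean or induced norm, $\fro{\cdot}$ is the Frobenius norm, and $\sigma_{\min}$ is the least singular value. A \emph{standard Gaussian} array has i.i.d.\ $\mathcal N(0,1)$ entries. For an orthogonal matrix $\Om$ we set $f^\Om(\x)=f(\Om^\top\x)$. A \emph{random rotation} is a Haar-distributed orthogonal matrix. Three standard facts, (r1)--(r3), are stated in the appendix.

\section{Finite-memory Online Optimization}\label{sec:setup}
At time $k$ the algorithm commits to $\x_k$ and then measures
\begin{equation}\label{eq:measurement}
\e_k=\nabla f(\x_k)+\bv_k+\vv_k ,
\end{equation}
where the noise $\vv_k$ may be zero. The next two assumptions are in force unless we say otherwise.

\begin{assumption}[Cost]\label{as:cost}
The function $f$ belongs to the class $\mathcal F_n$ of $\lmin$-strongly convex functions on $\R^n$ with $\lmax$-Lipschitz gradient and $\nabla f(\0)=\0$, where $0<\lmin<\lmax$.
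\end{assumption}

Time is divided into \emph{segments} of $T\ge2$ steps. Within a segment we count $k=0,\dots,T-1$, and we arrange each signal as the rows of a $T\times n$ matrix. In particular $\X$, $\X^*$, $\E$ collect $\x_k$, $\x_k^*$, $\e_k$.

\begin{assumption}[Model of $\bv_k$]\label{as:model}
There are known matrices $\B,\Hm\in\R^{T\times 2T}$ such that, in each segment, the vectors $\bv_k$ are the rows of $\B\Xim$ and the vectors $\bv_k+\vv_k$ are the rows of $\Hm\Xim$. The matrix $\Xim\in\R^{2T\times n}$ is standard Gaussian and is drawn independently for each segment.
\end{assumption}

Every centered, jointly Gaussian law of $(\bv_k,\vv_k)_{k<T}$ with i.i.d.\ coordinates has this form. This includes linear models with a random initial state, stable or not, with or without process and measurement noise. The function $f$ is \emph{not} redrawn.

Given weights $\Q=\diag\{q_k\}$, $q_k\ge0$, the \emph{loss} of a segment is
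\begin{equation}\label{eq:loss}
\ell=\frac1n\sum_{k=0}^{T-1}q_k^2\norm{\x_k-\x_k^*}^2=\frac1n\fro{\Q(\X-\X^*)}^2 .
\end{equation}
We call $(\lmin,\lmax,T,\B,\Hm,\Q)$ the \emph{data}. Unspecified constants, including those in $O(\cdot)$, may depend on the data and on a stated accuracy, but never on $n$ or $f$. For non-quadratic costs we will also need the following.

\begin{assumption}[Nondegeneracy]\label{as:noise}
The matrix $\Hm$ has rank $T$, and $q_k>0$ for all $k$.
\end{assumption}

The rank condition holds with any positive amount of independent white noise in the measurement or in each value $\bv_k$. Putting $\sigma=\sigma_{\min}(\Hm)>0$, it ensures that each row of $\Hm\Xim$, given the earlier rows, is Gaussian with covariance $\sigma_k^2\I$ for some $\sigma_k\ge\sigma$.

An \emph{$S$-bit algorithm} is a recursion
\begin{equation}\label{eq:algorithm}
\x_k=\phi_k(s_k,\omega),\qquad s_{k+1}=\psi_k(s_k,\e_k,\omega),
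\end{equation}
with $s_k\in\{0,1\}^S$. Here $k$ is the absolute time, $\phi_k,\psi_k$ are arbitrary Borel maps, and $\omega$ is a random seed independent of the problem. Writing $\ell_i$ for the loss of segment $i$, the long-run loss is
$$
\mathcal L(f)=\limsup_{N\to\infty}\frac1N\sum_{i=1}^N\Ex\,\ell_i .
$$

\begin{remark}[Resources]
Only the state in~\eqref{eq:algorithm} is limited. Computation, the clock and the seed are free, and the measurement is received as an exact real vector. We count bits because one exact real number can encode a whole matrix.
\end{remark}

\subsection{Control scheme}
Our benchmark is the feedback law
\begin{equation}\label{eq:controller}
\x_k=\sum_{j<k}C_{kj}\e_j+\w_k,\quad\text{that is,}\quad \X=\Cm\E+\W ,
\end{equation}
restarted in each segment. The gain matrix $\Cm\in\R^{T\times T}$ is strictly lower triangular, and $\W\in\R^{T\times n}$ is a deterministic offset. The scheme of \cite{bcz} corresponds to $\W=\0$ and a Toeplitz $\Cm$, built from the impulse response of a strictly proper $C(z)$. Let $J(\Cm,\W;f)$ be the expected loss of~\eqref{eq:controller}, and set
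\begin{equation}\label{eq:Jstar}
J^*(f)=\inf_{\Cm,\W}J(\Cm,\W;f).
\end{equation}
Rotating the offset shows that $J^*(f^\Om)=J^*(f)$. Since $\norm{\x_k^*}\le\norm{\bv_k}/\lmin$, we also have
\begin{equation}\label{eq:Jbound}
J^*(f)\le J(\0,\0;f)\le\fro{\Q\B}^2/\lmin^2 .
\end{equation}

\subsection{Designing the robust controller}
Let $f(\x)=\frac12\x^\top\A\x$ with $\lmin\I\preceq\A\preceq\lmax\I$. All signals are centered, so $\W=\0$ is optimal. The loop decouples along the eigenvectors of $\A$, and $J(\Cm,\0;f)$ is the average over its eigenvalues of
\begin{equation}\label{eq:g}
\begin{aligned}
g_\Cm(\lambda)&=\fro{\Tm_\Cm(\lambda)}^2,\\
\Tm_\Cm(\lambda)&=\Q\big[(\I-\lambda\Cm)^{-1}\Cm\Hm+\lambda^{-1}\B\big].
\end{aligned}
\end{equation}
We allow the controller to use finitely many gain matrices $\Cm_l$, each in a fraction $\pi_l$ of the segments. The robust design problem is then
\begin{equation}\label{eq:Vrob}
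\Vr=\inf_{\{\pi_l,\Cm_l\}}\ \max_{\lambda\in[\lmin,\lmax]}\ \sum_l\pi_l\,g_{\Cm_l}(\lambda).
\end{equation}
Rational fractions suffice, so $\Vr$ is approached by periodic linear controllers that learn nothing. The problem does not involve $n$.

\begin{lemma}[Least favorable spectrum]\label{lem:spectrum}
There are at most $2T$ points $\lambda_j\in[\lmin,\lmax]$ and probabilities $\nu_j$ such that $\sum_j\nu_jg_\Cm(\lambda_j)\ge\Vr$ for every gain matrix $\Cm$.
\end{lemma}
\begin{proof}
In the space of continuous functions on $[\lmin,\lmax]$, the convex hull of the $g_\Cm$ is disjoint from the open convex set $\{h:\max h<\Vr\}$. A nonzero signed measure $\nu$ separates the two. The second set is stable under subtraction of nonnegative functions, so $\nu$ can be taken to be a probability measure. That set contains all constants below $\Vr$, so $\int g_\Cm\,d\nu\ge\Vr$ for all $\Cm$.

Since $\Cm$ is nilpotent, each $g_\Cm$ is a combination of the $2T-1$ monomials $\lambda^{-2},\dots,\lambda^{2T-4}$. By Carath\'eodory's theorem, some probability measure with at most $2T$ atoms gives these monomials the same integrals as $\nu$.
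\end{proof}

\subsection{Online algorithm}
We now show that the benchmarks can be approached with linear memory. For later use, the first lemma covers all laws $\X=\mathcal C(\E)+\W$ with $\mathcal C$ linear and strictly causal, including those with matrix gains. We write $\Phi(\mathcal C,\W,\Xim)=\sqrt\ell$ for the resulting root loss.

\begin{lemma}[Sensitivity and rounding]\label{lem:sensitivity}
Fix $R$, and consider maps $\mathcal C$ of norm at most $R$. With constants that may depend on $R$:
\begin{enumerate}
\item[(i)] $\Phi$ is $O(1/\sqrt n)$-Lipschitz in $(\W,\Xim)$ for the Frobenius norm, and $O((\fro\W+\fro\Xim)/\sqrt n)$-Lipschitz in $\mathcal C$;
\item[(ii)] if $\fro\W\le R\sqrt n$ and $\eps>0$, the law can be run with $O(n)$ bits, besides those that specify $(\mathcal C,\W)$, at an increase of at most $\eps$ in expected loss.
\end{enumerate}
\end{lemma}
\begin{proof}
The map $\nabla f$ and its inverse are Lipschitz, with constants $\lmax$ and $1/\lmin$, and vanish at $\0$. By induction over the $T$ steps, $(\X,\E,\X^*)$ is an $O(1)$-Lipschitz function of $(\W,\Xim)$ that vanishes at the origin. Replacing $\mathcal C$ by $\mathcal C'$ amounts to adding $(\mathcal C'-\mathcal C)(\E')$ to $\W$, where $\E'$ is the new measurement matrix. This proves (i).

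For (ii), fix $\zeta\in(0,1)$ and a $\zeta\sqrt n$-net of the ball of radius $\sqrt n/\zeta$. Store the net point $\hat\e_k$ nearest to $\e_k$ if $\e_k$ lies in the ball, and $\hat\e_k=\0$ otherwise. By (r3) this takes $O(n\log(3/\zeta))$ bits. We have
$$
\norm{\hat\e_k}\le\norm{\e_k}+\sqrt n,\qquad
\norm{\hat\e_k-\e_k}\le\zeta\sqrt n+\frac{\zeta\norm{\e_k}^2}{\sqrt n}.
$$
The first inequality gives $\norm{\e_k}=O(\sqrt n+\fro\Xim)$ uniformly in $\zeta$. By the second, the rounding errors have root mean square $O(\zeta\sqrt n)$. On each sample path they act as a change of $\W$, so (i) gives the claim for small $\zeta$.
\end{proof}

\begin{lemma}[Bounded gains]\label{lem:gains}
Let $\mathcal W$ be a subspace of a Hilbert space. Let $\av_1,\dots,\av_d$ have norm at most $R$, and let each $\av_j$ be at distance at least $\delta$ from $\mathcal W+\spn\{\av_l:l<j\}$. If $\x\in\mathcal W+\sum_j\alpha_j\av_j$ and $\norm\x\le R$, then $\sum_j|\alpha_j|\le(1+R/\delta)^d$.
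\end{lemma}
\begin{proof}
We have $\delta|\alpha_j|\le\norm{\x-\sum_{l>j}\alpha_l\av_l}\le R(1+\sum_{l>j}|\alpha_l|)$. The claim follows by backward induction on $j$.
\end{proof}

\begin{proposition}[Linear memory suffices]\label{pr:tuning}
Let Assumption~\ref{as:noise} hold and let $\eps>0$. For all large $n$ there is one algorithm with $O(n)$ bits such that $\mathcal L(f)\le J^*(f)+\eps$ for every $f\in\mathcal F_n$.
\end{proposition}
\begin{proof}
In~\eqref{eq:Jstar} we need only consider controllers whose expected loss is at most the right side of~\eqref{eq:Jbound}. For these, $\x_k$ and $\e_k$ have norm $O(\sqrt n)$ in the Hilbert space of square-integrable random vectors. In that space the innovation of $\e_k$ has norm at least $\sigma\sqrt n$, and it is orthogonal to the constants and to $\e_0,\dots,\e_{k-1}$. Lemma~\ref{lem:gains}, with $\mathcal W$ the constants, gives $\norm\Cm=O(1)$, and hence $\fro\W=O(\sqrt n)$.

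Fix $\delta>0$. By (r3) and Lemma~\ref{lem:sensitivity}(i), there is a list of $e^{O(n)}$ controllers with these bounds, independent of $f$, one of which has $\sqrt J\le\sqrt{J^*(f)}+\delta$. The algorithm scores the candidates in turn and remembers the best.

To score a candidate, it draws $M$ copies of $\Xim$ from its seed, simulates a segment with each, and averages the values of $\Phi$. By (r1), for large $n$ the exact average is within $\delta$ of $\sqrt J$ except with probability $2e^{-cMn}$. A simulation needs $T$ values of $\nabla f$ for the closed loop, and a bounded number of gradient descent steps to approximate each $\x_k^*$. Each value of $\nabla f$ is estimated by querying the same point at the first step of $M'$ segments and averaging. The error is a centered Gaussian vector with covariance $O(1/M')\I$. All stored vectors are rounded as in Lemma~\ref{lem:sensitivity}, and the scores are rounded too.

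Given any constant $a$, choose in this order $M$, the number of descent steps, $M'$, and the rounding net. By (r1) this can be done so that, outside an event of probability $e^{-an}$, all vectors have norm $O(\sqrt n)$ and all errors are as small a multiple of $\sqrt n$ as required. The score is then within $2\delta$ of $\sqrt J$. For $a$ large, a union bound shows that all scores are accurate except with probability $e^{-n}$, and then the winner has $\sqrt J\le\sqrt{J^*(f)}+5\delta$. Every candidate has bounded expected loss, so failure contributes $O(e^{-n})$.

The search stores two indices and a bounded number of vectors and scores. It ends in finite time, so it does not affect $\mathcal L$. Afterwards the winner is run as in Lemma~\ref{lem:sensitivity}(ii). Taking $\delta$ small proves the claim.
\end{proof}

\section{Optimality Analysis}\label{sec:analysis}
We first prove two lemmas that hold for every cost. We then apply them to quadratic and to general problems, and finally show that the bounds fail with quadratic memory.

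\subsection{From arbitrary algorithms to linear feedback}
Fix $f\in\mathcal F_n$. The algorithm may depend on $f$, but it faces $f^\Om$, where the random rotation $\Om$ is drawn once and for all. A \emph{strategy} is a deterministic Borel rule that chooses each $\x_k$ from the earlier measurements of the same segment, with no limit on memory.

\begin{lemma}[Removing the memory]\label{lem:advice}
Let $v\ge0$. Suppose that every strategy, run on $N$ segments with the same $\Om$, has loss below $v$ in all of them with probability at most $p^N$. Then every $S$-bit algorithm satisfies
$$
\Pb(\ell_i<v)\le 2^{S/N}p\qquad\text{for all } i .
$$
This remains true if the state at the start of segment $i$ is an arbitrary Borel function of $\Om$, the seed and the earlier segments.
\end{lemma}
\begin{proof}
Fix the seed and $i$. Each initial state $s$ of the segment defines a strategy. Let $p_s(\Om)$ be the probability, given $\Om$, that its loss is below $v$. The hypothesis says that $\Ex\,p_s(\Om)^N\le p^N$. The matrix $\Xim$ of the segment is independent of $(\Om,s)$, so
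$$
\Pb(\ell_i<v)\le\Ex\max_sp_s(\Om)\le\Big(\sum_s\Ex\,p_s(\Om)^N\Big)^{1/N},
$$
and there are $2^S$ terms in the sum.
\end{proof}

A bound that holds for every segment gives a long-run bound. Indeed, the reverse Fatou lemma applied to the bounded variables $\min\{\ell_i,v\}$ shows that
\begin{equation}\label{eq:fatou}
\sup_\Om\mathcal L(f^\Om)\ge v\,\big(1-\sup_i\Pb(\ell_i<v)\big).
\end{equation}

To verify the hypothesis of Lemma~\ref{lem:advice}, run a strategy on $N$ segments with inputs $\Xim_1,\dots,\Xim_N$, and number the steps $k=0,\dots,NT-1$. A bar denotes the coordinates in which the cost is $f$, so that $\bar\x=\Om^\top\x$ and $\bar\Xim=\Xim\Om$. Then
\begin{equation}\label{eq:barred}
\bar\e_k=\nabla f(\bar\x_k)+\bar\bv_k+\bar\vv_k ,
\end{equation}
and the losses are unchanged. The $\bar\Xim_i$ are independent standard Gaussian matrices, independent of $\Om$.

\begin{lemma}[Pathwise linear form]\label{lem:linear}
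Let $2NT\le n$, and let $\gv_k\in\R^n$ be auxiliary standard Gaussian vectors, independent of each other and of all the above. There are vectors $\z_k$, each a function of $(\e_j)_{j<k}$ and $(\gv_j)_{j\le k}$, such that, with $\mathcal K_k=\spn\{\z_j,\e_j:j<k\}$:
\begin{enumerate}
\item[(i)] $\x_k\in\mathcal K_k+\R\z_k$ almost surely;
\item[(ii)] $\bar\z_k$ is standard Gaussian and independent of the collection formed by $\bar\Xim_1,\dots,\bar\Xim_N$ and $(\bar\z_j,\bar\x_j,\bar\e_j)_{j<k}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Pm_k$ be the orthogonal projector onto $\mathcal K_k$. Let $\uv_k$ be the unit vector along $(\I-\Pm_k)\x_k$, or a measurably chosen unit vector of $\mathcal K_k^\perp$ if this is zero. Define
$$
\z_k=\Pm_k\gv_k+\norm{(\I-\Pm_k)\gv_k}\,\uv_k .
$$
Almost surely $\mathcal K_k+\R\z_k=\mathcal K_k+\R\uv_k$, which gives (i).

Let $\mathcal G_k$ be the $\sigma$-field generated by all the $\bar\Xim_i$ and by $(\gv_j,\bar\uv_j,\e_j)_{j<k}$. We claim that $\mathcal G_k$ determines $\Om^\top$ on $\mathcal K_k$, and that given $\mathcal G_k$ the restriction of $\Om^\top$ to $\mathcal K_k^\perp$ is a uniformly distributed isometry onto $\bar{\mathcal K}_k^\perp$.

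This holds for $k=0$. Assume it for $k$. The vector $\uv_k$ is $\mathcal G_k$-measurable. Reveal $\bar\uv_k=\Om^\top\uv_k$ and the independent vector $\gv_k$. These determine $\bar\z_k$ and $\bar\x_k$, hence $\bar\e_k$ by~\eqref{eq:barred}. Then reveal $\e_k=\Om\bar\e_k$. Each time, we condition a uniform isometry on the image or the preimage of a vector that is already determined. By invariance of Haar measure, this leaves a uniform isometry between the remaining orthogonal complements. The claim follows for $k+1$.

Given $\mathcal G_k$, therefore, $\bar\uv_k$ is uniform on the unit sphere of $\bar{\mathcal K}_k^\perp$ and independent of $\gv_k$. Thus $\Om^\top\Pm_k\gv_k$ and $\norm{(\I-\Pm_k)\gv_k}\bar\uv_k$ are independent standard Gaussian vectors of $\bar{\mathcal K}_k$ and $\bar{\mathcal K}_k^\perp$. Their sum is $\bar\z_k$, which proves (ii).
\end{proof}

On every sample path, then, a strategy is a scalar linear feedback plus a combination of Gaussian vectors that carry no information about the problem. Its gains depend on the whole path, so the estimates below have to hold for all gains at once.

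\subsection{Optimality for quadratic problems}

\begin{proposition}[Quadratic costs]\label{pr:quadratic}
Let $\eps\in(0,1)$, and suppose that
$$
n\ge200\,T^2/\eps^2,\qquad S\le2^{-15}\eps^3n^2/T^3 .
$$
There is a diagonal matrix $\Lm$ with entries in $[\lmin,\lmax]$ such that, for the Hessian $\A=\Om\Lm\Om^\top$ with $\Om$ a random rotation, every $S$-bit algorithm satisfies
$$
\Pb\big(\ell_i<(1-\eps)\Vr\big)\le2T\,e^{-\eps^2n/(256T)}\quad\text{for all } i .
$$
\end{proposition}
\begin{proof}
Take $\lambda_j,\nu_j$ from Lemma~\ref{lem:spectrum}. There are at most $2T$ points, so we can give $\lambda_j$ a multiplicity
$$
n_j\ge(1-\eps/2)\nu_jn+\eps n/(4T)-1
$$
in $\Lm$, with $\sum_jn_j=n$. Let $N=\lfloor\eps n/(48T^2)\rfloor$, so that $N\ge\eps n/(96T^2)$. Then
\begin{equation}\label{eq:dimension}
n_j':=n_j-3NT\ge(1-\eps/2)\nu_jn+\eps n/(8T).
\end{equation}

Run a strategy on $N$ segments, and stack the signals of all $NT$ steps as rows. By Lemma~\ref{lem:linear}(i), on almost every path
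$$
\bar\X=\hat\Cm\bar\E+\D\bar\Z,\qquad \bar\E=\bar\X\Lm+(\I_N\otimes\Hm)\bar\Xim ,
$$
for some matrices $\D$ and $\hat\Cm$, the latter strictly lower triangular. Let $\Cm_1,\dots,\Cm_N$ be the $T\times T$ diagonal blocks of $\hat\Cm$. A superscript $j$ will select the $n_j$ columns that belong to $\lambda_j$. Solving the loop gives
$$
\bar\X^j=(\I-\lambda_j\hat\Cm)^{-1}\big[\hat\Cm(\I_N\otimes\Hm)\bar\Xim^j+\D\bar\Z^j\big].
$$
The matrix that multiplies $\bar\Xim^j$ is block lower triangular. Also $\bar\X_i^{*j}=-\lambda_j^{-1}\B\bar\Xim_i^j$ in segment $i$. Hence
\begin{equation}\label{eq:split}
\Q(\bar\X_i^j-\bar\X_i^{*j})=\Tm_{\Cm_i}(\lambda_j)\bar\Xim_i^j+\Rm_i^j ,
\end{equation}
where the rows of $\Rm_i^j$ lie in the span of the rows of $\bar\Z^j,\bar\Xim_1^j,\dots,\bar\Xim_{i-1}^j$.

This span has dimension at most $3NT$ and does not depend on the gains. Choose, as a measurable function of it, a matrix $\Um_i^j$ with $n_j'$ orthonormal columns orthogonal to it, and put $\Gam_i^j=\bar\Xim_i^j\Um_i^j$. By Lemma~\ref{lem:linear}(ii), $\bar\Z$ is independent of $\bar\Xim$. It follows that the $\Gam_i^j$ are independent standard Gaussian matrices of size $2T\times n_j'$. Multiplying~\eqref{eq:split} on the right by $\Um_i^j$ removes $\Rm_i^j$, and so
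$$
n\,\ell_i\ge\sum_j\sigma_{\min}(\Gam_i^j)^2\,g_{\Cm_i}(\lambda_j).
$$
By Lemma~\ref{lem:spectrum}, the event $\ell_i<(1-\eps)\Vr$ therefore requires
\begin{equation}\label{eq:rare}
\sigma_{\min}(\Gam_i^j)^2<(1-\eps)\nu_jn\quad\text{for some } j .
\end{equation}

Apply $\sqrt{a+b}\ge\sqrt{(1-\eps/2)a}+\sqrt{\eps b/2}$ to~\eqref{eq:dimension}. With $t=\frac\eps8\sqrt{n/T}$ we obtain
$$
\sqrt{n_j'}\ge\sqrt{(1-\eps)\nu_jn}+2t ,
$$
and $t\ge\sqrt{2T}$ by the assumption on $n$. By (r2), the event~\eqref{eq:rare} has probability at most $p=2Te^{-\eps^2n/(128T)}$. These events are independent for different $i$, so Lemma~\ref{lem:advice} applies. The result follows because $S/N\le\eps^2n/(256T)$.
\end{proof}

The conditions on $n$ and $S$ involve neither the condition number nor $\B,\Hm,\Q$. Let $V(n,S)$ be the infimum, over $S$-bit algorithms, of the supremum of $\mathcal L(f)$ over the quadratic $f\in\mathcal F_n$.

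\begin{corollary}[The robust design is minimax]\label{cor:quadratic}
If $S_n/n\to\infty$ and $S_n/n^2\to0$, then $V(n,S_n)\to\Vr$.
\end{corollary}
\begin{proof}
The lower bound follows from Proposition~\ref{pr:quadratic} and~\eqref{eq:fatou}. For the upper bound, apply Lemma~\ref{lem:sensitivity}(ii) to a nearly optimal solution of~\eqref{eq:Vrob}.
\end{proof}

\subsection{Optimality for the general problem}

\subsubsection{Main result}
For a general cost the loop does not decouple. On the other hand, Assumption~\ref{as:noise} bounds the gains in Lemma~\ref{lem:linear}, and this yields a result for each individual cost. Its proof is in the appendix.

\begin{proposition}[General costs]\label{pr:general}
Let Assumption~\ref{as:noise} hold and let $\eps>0$. There are $c>0$ and $n_0$, depending only on the data and on $\eps$, with the following property. For every $n\ge n_0$, every $f\in\mathcal F_n$, and every algorithm with at most $cn^2$ bits run on a random rotation of $f$,
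$$
\Pb\big(\ell_i<J^*(f)-\eps\big)\le e^{-cn}\qquad\text{for all } i .
$$
The state at the start of the segment may be chosen as in Lemma~\ref{lem:advice}.
\end{proposition}

Thus even a designer who knows $f^\Om$ completely cannot write $cn^2$ bits that improve on~\eqref{eq:controller} by more than $\eps$. Let $V_S(f)$ be the infimum of $\sup_\Om\mathcal L(f^\Om)$ over $S$-bit algorithms.

\begin{corollary}[Optimality for each cost]\label{cor:general}
Let Assumption~\ref{as:noise} hold. If $S_n/n\to\infty$ and $S_n/n^2\to0$, then
$$
\sup_{f\in\mathcal F_n}\big|V_{S_n}(f)-J^*(f)\big|\to0 .
$$
The upper bound is attained by algorithms that do not depend on $f$.
\end{corollary}
\begin{proof}
Combine Propositions~\ref{pr:tuning} and~\ref{pr:general} with~\eqref{eq:Jbound} and~\eqref{eq:fatou}.
\end{proof}

\subsubsection{Models without restarts}
We now replace Assumption~\ref{as:model} by a stationary model. Let $\BD(z)=z^m+\sum_{l<m}a_lz^l$ have all its roots in the open unit disk. Let $\vv_k=\0$, and let $\bv_k$ be the stationary solution of
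\begin{equation}\label{eq:AR}
\bv_k+\sum_{l=0}^{m-1}a_l\bv_{k-m+l}=\bm\xi_k ,
\end{equation}
with independent standard Gaussian inputs $\bm\xi_k$. Performance is the limit superior of the time averages of $\Ex\norm{\x_k-\x_k^*}^2/n$. Let $J_{\mathrm{per}}(f)$ be its infimum over the controllers~\eqref{eq:controller} of all periods.

\begin{corollary}[Stationary drift]\label{cor:stationary}
For every $\eps>0$ there are $c>0$ and $n_0$, depending only on $\eps,\lmin,\lmax,\BD$, such that the following holds. For $n\ge n_0$ and $f\in\mathcal F_n$, every algorithm with at most $cn^2$ bits has long-run error at least $J_{\mathrm{per}}(f)-\eps$ on some rotation of $f$.
\end{corollary}
\begin{proof}
Cut time into windows of length $T$. In this proof the constants in $O(\cdot)$ do not depend on $T$. In each window write $\bv_k=\bv_k'+\bv_k''$, where $\bv_k'$ is the response to the inputs of that window and $\bv_k''$ is the free response. With $q_k^2=1/T$, the signal $\bv'_k$ satisfies Assumptions~\ref{as:model} and~\ref{as:noise}. Denote its benchmark by $J_T^*(f)$, which is $O(1)$ by~\eqref{eq:Jbound}.

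By stability, $\sum_k\Ex\norm{\bv_k''}^2=O(n)$ over a window. The minimizers for $\bv_k$ and $\bv_k'$ differ by at most $\norm{\bv_k''}/\lmin$. Thus the losses $\ell$ and $\ell'$ of the same iterates against the two sequences of minimizers satisfy
\begin{equation}\label{eq:window}
\Ex\big(\sqrt\ell-\sqrt{\ell'}\big)^2=O(1/T).
\end{equation}

A controller of period $T+m$ can query $\x=\0$ for $m$ steps and so read $m$ consecutive values of $\bv_k$. The free response in the next $T$ steps is a known scalar combination of these values. The controller can subtract it from the measurements and run any law~\eqref{eq:controller} designed for $\bv_k'$. The result is again of the form~\eqref{eq:controller}, and so $J_{\mathrm{per}}(f)\le J_T^*(f)+O(T^{-1/2})$.

Conversely, fix an algorithm and a window, and include all earlier inputs in the seed. They are independent of $\Om$ and $\bv_k'$, and they determine $\bv_k''$. Adding $\bv_k''$ to the measurements turns the algorithm into one for $\bv_k'$, whose initial state is a function of $\Om$ and the seed. Proposition~\ref{pr:general} gives $\ell'\ge J_T^*(f)-\eps/2$ except with probability $e^{-cn}$. By~\eqref{eq:window} and Markov's inequality,
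$$
\ell\ge J_T^*(f)-\eps/2-O(T^{-1/4})
$$
except with probability $e^{-cn}+O(T^{-1/2})$. Choose first $T$ and then $n_0$ large, and apply~\eqref{eq:fatou}.
\end{proof}

\subsection{Quadratic memory}
We return to quadratic costs, under Assumptions~\ref{as:cost} and~\ref{as:model}, and define
$$
\Vk=\sup_{\lambda\in[\lmin,\lmax]}\inf_\Cm g_\Cm(\lambda)\le\Vr .
$$
This is the minimax loss when the Hessian is known. It can be approached by tuning the gains separately on each eigenvector. It cannot be beaten, because for $\A=\lambda\I$ the past measurements carry the same information as the past rows of $\Hm\Xim$. The best estimate is then a conditional mean $\X=\K\Hm\Xim$ with $\K$ strictly lower triangular, and it is produced by $\Cm=\K(\I+\lambda\K)^{-1}$. In particular $V(n,S)\ge\Vk$ for every $S$.

\begin{proposition}[The threshold is sharp]\label{pr:sharp}
If $\Vk<\Vr$, then for every $\beta>0$
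$$
\limsup_{n\to\infty}V(n,\lfloor\beta n^2\rfloor)<\Vr .
$$
Moreover, the left side tends to $\Vk$ as $\beta\to\infty$.
\end{proposition}
\begin{proof}
We use a finite-precision form of deflation \cite{nicolaides}. Put $\Delta=\Vr-\Vk$. By compactness, we can assign to each $\theta\in[\lmin,\lmax]$ a matrix $\Cm(\theta)$ from a finite list so that $g_{\Cm(\theta)}(\theta)\le\Vk+\Delta/2$.

Let $\eta>0$ be small. By Carath\'eodory's theorem, some mixture of $2T$ gain matrices has value below $\Vr+\eta^2$ in~\eqref{eq:Vrob}. The infimum of the largest gain over such mixtures is a semialgebraic function of $1/\eta$. A semialgebraic function of one variable grows at most polynomially \cite[Sec.~2.6]{bochnak}. We can therefore choose the mixture $\{\pi_l,\Cm_l\}$ with gains bounded by a fixed power of $1/\eta$.

Let $d=\lceil\eta n\rceil$ and $\zeta\in(0,1)$. The algorithm first finds orthonormal vectors $\uv_1,\dots,\uv_d$ and numbers $\theta_i\in[\lmin,\lmax]$ such that
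\begin{equation}\label{eq:deflation}
\norm{\Pm_i(\A\uv_i-\theta_i\uv_i)}\le\zeta ,
\end{equation}
where now $\Pm_i$ projects onto $\{\uv_1,\dots,\uv_{i-1}\}^\perp$. At stage $i$ it scans a $\zeta/(4\lmax)$-net of the unit sphere of that subspace and a $\zeta/4$-net of $[\lmin,\lmax]$. The compression of $\A$ to the subspace has an eigenvector, so some pair $(\uv,\theta)$ has residual at most $\zeta/2$.

A pair is tested with one query $\x=h\uv$, using $\e/h$ in place of $\A\uv$. The first pair with measured residual at most $3\zeta/4$ is accepted, or the last pair if there is none. There are finitely many tests, so for $h$ large enough all measurement errors are below $\zeta/4$ with probability at least $1-1/n$. Then~\eqref{eq:deflation} holds. By (r3), the accepted indices take $O(dn\log(3/\zeta))$ bits.

Afterwards the algorithm applies $\Cm(\theta_i)$ along each $\uv_i$, and the mixture $\{\pi_l,\Cm_l\}$ on the orthogonal complement. For the Hessian
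$$
\A'=\sum_{i\le d}\theta_i\uv_i\uv_i^\top+\Pm_{d+1}\A\Pm_{d+1}
$$
the loop decouples, and its expected loss is at most $\Vr-\eta\Delta/2+\eta^2$. The spectrum of $\A'$ lies in $[\lmin,\lmax]$. In an orthonormal basis that starts with the $\uv_i$, inequality~\eqref{eq:deflation} bounds the part of column $i$ of $\A-\A'$ on and below the diagonal. By symmetry, $\fro{\A-\A'}\le\zeta\sqrt{2n}$.

For fixed gains, the root of the expected loss is $n^{-1/2}$ times the Frobenius norm of the closed-loop map. This map is a polynomial of bounded degree in the gains, $\A$ and $\A^{-1}$. Replacing $\A'$ by $\A$ thus changes the expected loss by at most $\zeta$ times a fixed power of $1/\eta$. This is at most $\eta^2$ if $\zeta$ is a suitable power of $\eta$. Rounding costs another $\eta^2$ and $o(n^2)$ bits by Lemma~\ref{lem:sensitivity}(ii), and a failed search contributes $o(1)$ as $n\to\infty$.

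We obtain a loss of at most $\Vr-\eta\Delta/2+3\eta^2+o(1)$ with $O(\eta\log(1/\eta))n^2$ bits. Taking $\eta$ small proves the first claim. For the second, take $d=n$, choose the list $\Cm(\theta)$ with values at most $\Vk+\eps$, and let $\zeta$ be a small constant.
\end{proof}

\begin{remark}[Nondegenerate data]
The gap $\Vk<\Vr$ also occurs under Assumption~\ref{as:noise}. Let $T=2$, $\bv_0=\bm\xi_0$, $\bv_1=\bm\xi_0+\tau\bm\xi_1$, $\vv_k=\0$ and $\Q=\diag\{\tau,1\}$. Then $g_\Cm(\lambda)=2\tau^2/\lambda^2+(C_{10}+1/\lambda)^2$ and $\Vk=2\tau^2/\lmin^2$. A Hessian with half of its eigenvalues at each endpoint has $J^*\ge(1/\lmin-1/\lmax)^2/4$. For small $\tau>0$, this shows that the order $n^2$ in Proposition~\ref{pr:general} cannot be increased.
\end{remark}

\section{The Exact Internal Model}\label{sec:rate}
We now answer the question of Example~\ref{ex:transients}. Let the cost be quadratic, let $\vv_k=\0$, and let all $m$ roots $p_l$ of the real polynomial $\BD$ lie on the unit circle. In each segment $\bv_0,\dots,\bv_{m-1}$ are independent standard Gaussian vectors, and the later values obey~\eqref{eq:AR} with zero input. Let $T\ge2m$, and put $q_k=1$ on the last $m$ steps and $q_k=0$ elsewhere. Set
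$$
\kappa=\lmax/\lmin,\qquad\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
$$

\begin{corollary}[Optimal recovery rate]\label{cor:rate}
In this setting:
\begin{enumerate}
\item[(i)] if $n\ge800T^2$ and $S\le2^{-18}n^2/T^3$, there is a distribution of Hessians for which every $S$-bit algorithm has, in each segment,
$$
\ell_i\ge m\,\rho^{2T/m}/(2\lmax^2)
$$
except with probability $2Te^{-n/(1024T)}$;
\item[(ii)] one time-invariant scalar controller has expected loss $O(r^{2T})$ for every $r>\rho^{1/m}$, uniformly in $T$, $n$ and $\A$;
\item[(iii)] $\Vk=0$, so for fixed $T$ any positive loss is achievable with $O(n^2)$ bits.
\end{enumerate}
\end{corollary}

For $\BD=(z-1)^m$ and linear algorithms, the rate $\rho^{1/m}$ was identified in \cite{wu}. The controller in (ii) is an instance of the gain-margin construction of \cite{tannenbaum}. The point of the corollary is that the bound holds for arbitrary algorithms, in finite dimension, after any amount of learning.

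\begin{proof}
Put $a=1/(\lmin(1+\rho)^2)$ and parametrize $[\lmin,\lmax]$ by
\begin{equation}\label{eq:param}
1/\lambda=a(1+\rho^2-2\rho\cos\theta).
\end{equation}

(i) Here $\B=\Hm=[\B_0\ \ \0]$ with $\B_0\in\R^{T\times m}$. Let $\Rm$ select the last $m$ rows. Then $g_\Cm(\lambda)=\lambda^{-2}\fro{\M(\lambda)}^2$, where $\M(\lambda)=\Rm(\I-\lambda\Cm)^{-1}\B_0$. Since $\det(\I-\lambda\Cm)=1$,
$$
\det\M(\lambda)=\pm\det\begin{bmatrix}\I-\lambda\Cm&\B_0\\ \Rm&\0\end{bmatrix}
$$
is a polynomial of degree at most $T$. The matrix $\M(0)$ is a power of the companion matrix of $\BD$, so $|\det\M(0)|=1$. Hence $|\det\M(\lambda)|$ is a product of at most $T$ factors $|1-t\lambda|$, with $t$ complex.

Let $\theta$ be uniform on $[0,2\pi]$. By Jensen's formula, $\log(1/\lambda)$ has mean $\log a$, and $\log|1/\lambda-t|$ has mean at least $\log(a\rho)$. Thus $\log|\det\M|$ has mean at least $T\log\rho$. Using $\fro\M^2\ge m|\det\M|^{2/m}$ and convexity of the exponential, every $g_\Cm$ has mean at least $m\rho^{2T/m}/\lmax^2$. This is therefore a lower bound on $\Vr$. Apply Proposition~\ref{pr:quadratic} with $\eps=1/2$.

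(ii) Let $r_0=\rho^{1/m}$, and define
$$
G(z)=\prod_{l=1}^m\frac{z-p_l}{z-r_0^2p_l},\qquad C=a\,(1-G^{-1})(1-\rho^2G).
$$
The function $C(z)$ is real rational, and it is strictly proper because $G(\infty)=1$. By~\eqref{eq:param},
$$
\frac1{1-\lambda C}=\frac{G}{\lambda a\,(1-2\rho G\cos\theta+\rho^2G^2)} .
$$
The identity $|z-r_0^2p_l|^2-r_0^2|z-p_l|^2=(1-r_0^2)(|z|^2-r_0^2)$ gives $\rho|G|<1$ for $|z|>r_0$. In that region the denominator has modulus at least $\lambda a(1-\rho|G|)^2>0$. The numerator cancels the poles of the $\mathcal Z$-transform of $\bv_k$. Cauchy's estimate on $|z|=r$ now bounds the closed-loop response at step $k$ by $O(r^k)$, uniformly in $\lambda$.

(iii) If $\lambda$ is known, the first $m$ measurements determine all later minimizers, so $\Vk=0<\Vr$. Apply Proposition~\ref{pr:sharp}.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
We have compared scalar linear controllers with all finite-memory algorithms for online problems with an isotropic Gaussian linear term. In high dimension and with subquadratic memory, a robust periodic controller is minimax for quadratic costs. For general costs with nondegenerate data and unknown orientation, all that is worth learning is a set of scalar gains and an offset. For quadratics the conclusion changes exactly at memory of order $n^2$, whenever knowledge of the Hessian has any value.

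The results have limits. The constants depend on the segment length and are not intended for moderate $n$. The error is averaged over coordinates, and prior structure such as a sparse Hessian is excluded by the rotation. The tuning procedures prove memory bounds and are not computationally efficient. We have not determined when time-invariant gains suffice in Corollary~\ref{cor:stationary}, or the exact loss as a function of $\beta$ in Proposition~\ref{pr:sharp}.

\appendix[Proof of Proposition~\ref{pr:general}]
We use the following facts.
\begin{enumerate}
\item[(r1)] If $F$ is an $a$-Lipschitz function of a standard Gaussian array, then its variance is at most $a^2$, and $\Pb(\pm(F-\Ex F)\ge t)\le e^{-t^2/(2a^2)}$ for $t\ge0$ \cite{boucheron}.
\item[(r2)] If $\Gam$ is a $d\times d'$ standard Gaussian matrix with $d\le d'$, then $\Pb(\sigma_{\min}(\Gam)\le\sqrt{d'}-\sqrt d-t)\le e^{-t^2/2}$ for $t\ge0$ \cite[Thm.~II.13]{davidson}.
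\item[(r3)] A subset of a ball of radius $R$ in a normed space of dimension $d$ contains a $\zeta$-net of at most $(1+2R/\zeta)^d$ points, by comparison of volumes.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{pr:general}]
We may assume that $J^*:=J^*(f)>\eps$. Call a segment \emph{successful} if its loss is below $J^*-\eps$. By~\eqref{eq:Jbound} there is a constant $\delta>0$ such that success implies $\sqrt\ell<\sqrt{J^*}-3\delta$.

Run a strategy on $N$ segments with $4NT\le n$, and construct the $\z_k$ of Lemma~\ref{lem:linear}. None of the constants below depends on $N$ or on the strategy. Let $\mathcal H_i$ be the $\sigma$-field generated by $\bar\Xim,\bar\z_k,\bar\x_k,\bar\e_k$ in the first $i$ segments. It determines their losses. We bound the probability that segment $i$ is successful, given $\mathcal H_{i-1}$.

\emph{Step 1: a subspace independent of the new input.}
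Let $\bar\Z_i$ collect the $\bar\z_k$ of segment $i$. Let $\mathcal W_i$ be the sum of $\bar{\mathcal K}_{(i-1)T}$ and the span of these vectors. Its dimension is at most $2NT$.

The first $i-1$ segments are functions of $\Om$, the $\gv_k$ and $\bar\Xim_1,\dots,\bar\Xim_{i-1}$, so $\bar\Xim_i$ is independent of $\mathcal H_{i-1}$. By Lemma~\ref{lem:linear}(ii), $\bar\Z_i$ is independent of $(\mathcal H_{i-1},\bar\Xim_i)$. Hence, given $\mathcal H_{i-1}$ and $\bar\Z_i$, the subspace $\mathcal W_i$ is fixed and $\bar\Xim_i$ is still standard Gaussian.

\emph{Step 2: regular segments.}
Call the segment \emph{regular} if $\fro{\bar\Xim_i}\le2\sqrt{2Tn}$ and, at each of its steps,
\begin{gather*}
\norm{\bar\z_k}\le2\sqrt n,\qquad\dist(\bar\z_k,\bar{\mathcal K}_k)\ge\sqrt n/2,\\
\dist(\bar\e_k,\bar{\mathcal K}_k+\R\bar\z_k)\ge\sigma\sqrt n/2 .
\end{gather*}
Consider the distance from a fixed subspace of dimension at most $n/2$ to a Gaussian vector with any mean and covariance $s^2\I$. It is an $s$-Lipschitz function of a standard Gaussian vector, and its second moment is at least $s^2n/2$. By (r1) it is at least $s\sqrt n/2$, except with exponentially small probability.

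This applies to $\bar\z_k$ by Lemma~\ref{lem:linear}(ii). For $\bar\e_k$, condition on $\Om$, the auxiliary vectors, the earlier segments, and the earlier rows of $\Hm\bar\Xim_i$. This fixes $\bar\x_k$ and $\bar{\mathcal K}_k+\R\bar\z_k$, and leaves $\bar\e_k$ Gaussian with $s\ge\sigma$. The two norm bounds also follow from (r1). Thus, for large $n$, the segment is regular with conditional probability at least $1-e^{-c_1n}$ given $\mathcal H_{i-1}$.

\emph{Step 3: bounded gains.}
Suppose that the segment is regular and successful. Then $\norm{\bar\x_k^*}=O(\sqrt n)$. Since all weights are positive, $\norm{\bar\x_k}=O(\sqrt n)$, and then $\norm{\bar\e_k}=O(\sqrt n)$ by~\eqref{eq:barred}.

By Lemma~\ref{lem:linear}(i), modulo $\bar{\mathcal K}_{(i-1)T}$ the vector $\bar\x_k$ is a combination of the $\bar\z_j$, $j\le k$, and the $\bar\e_j$, $j<k$, of this segment. Apply Lemma~\ref{lem:gains} to these vectors in the order in which they appear. All coefficients are $O(1)$. Absorbing the terms in $\bar\z_j$ into the offset, we obtain $\bar\X_i=\Cm\bar\E_i+\W$ with $\Cm$ strictly lower triangular and
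\begin{equation}\label{eq:parameters}
\norm\Cm\le R,\quad\fro\W\le R\sqrt n,\quad\text{rows of }\W\text{ in }\mathcal W_i ,
\end{equation}
for a constant $R$. A strictly causal loop has exactly one solution. The segment therefore coincides with the response of the controller $(\Cm,\W)$, on the cost $f$, to the input $\bar\Xim_i$. In particular,
$$
\Phi(\Cm,\W,\bar\Xim_i)<\sqrt{J^*}-3\delta .
$$

\emph{Step 4: all these controllers at once.}
Condition on $\mathcal H_{i-1}$ and $\bar\Z_i$. The set~\eqref{eq:parameters} lies in a linear space of dimension at most $T^2+2NT^2\le3NT^2$, which we equip with the norm $\norm\Cm+\fro\W/\sqrt n$. By (r3) and Lemma~\ref{lem:sensitivity}(i), it has a net of at most $e^{c_2N}$ points such that moving to the nearest one changes $\Phi$ by at most $\delta$ whenever $\fro{\bar\Xim_i}\le2\sqrt{2Tn}$. On a regular successful segment, some net point thus has $\Phi<\sqrt{J^*}-2\delta$.

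By Step 1, each net point is a fixed controller driven by a standard Gaussian input. Hence $\Ex\Phi^2\ge J^*$ by~\eqref{eq:Jstar}. By Lemma~\ref{lem:sensitivity}(i) and (r1), for large $n$ we have $\Ex\Phi\ge\sqrt{J^*}-\delta$ and
$$
\Pb\big(\Phi<\sqrt{J^*}-2\delta\big)\le e^{-c_3n}.
$$
A union bound gives
$$
\Pb(\text{segment $i$ successful}\mid\mathcal H_{i-1})\le e^{-c_1n}+e^{c_2N-c_3n}.
$$

Choose $N=\lfloor c_4n\rfloor$ with $c_4=\min\{1/(4T),c_3/(2c_2)\}$. For large $n$ the right side is at most $p=e^{-2c_5n}$, for some $c_5>0$. All $N$ segments are then successful with probability at most $p^N$. Lemma~\ref{lem:advice} yields
$$
\Pb(\ell_i<J^*-\eps)\le2^{S/N}e^{-2c_5n}
$$
for every $S$-bit algorithm and every $i$. For $c=c_4c_5/2$ and $S\le cn^2$ we have $S/N\le c_5n$, so this probability is at most $e^{-c_5n}\le e^{-cn}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{dallanese} E.~Dall'Anese, A.~Simonetto, S.~Becker, and L.~Madden, ``Optimization and learning with information streams: Time-varying algorithms and applications,'' \emph{IEEE Signal Process. Mag.}, vol.~37, no.~3, pp.~71--83, 2020.

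\bibitem{simonetto} A.~Simonetto, E.~Dall'Anese, S.~Paternain, G.~Leus, and G.~B.~Giannakis, ``Time-varying convex optimization: Time-structured algorithms and applications,'' \emph{Proc. IEEE}, vol.~108, no.~11, pp.~2032--2048, 2020.

\bibitem{bcz} N.~Bastianello, R.~Carli, and S.~Zampieri, ``Internal model-based online optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~69, no.~1, pp.~689--696, 2024. arXiv:2205.13932.

\bibitem{casti} U.~Casti and S.~Zampieri, ``Stochastic models for online optimization,'' arXiv:2411.19056, 2024.

\bibitem{synthesis} B.~Van~Scoy and G.~Bianchin, ``Convex synthesis of first-order methods for time-varying smooth strongly convex optimization,'' arXiv:2604.09926, 2026.

\bibitem{imp} G.~Bianchin and B.~Van~Scoy, ``The internal model principle of time-varying optimization,'' arXiv:2407.08037, 2024.

\bibitem{temporal} B.~Van~Scoy and G.~Bianchin, ``Temporal variabilities limit convergence rates in gradient-based online optimization,'' arXiv:2510.12512, 2025.

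\bibitem{wu} A.~X.~Wu, I.~R.~Petersen, and I.~Shames, ``A fundamental convergence rate bound for gradient based online optimization algorithms with exact tracking,'' arXiv:2508.21335, 2025.

\bibitem{madden} L.~Madden, S.~Becker, and E.~Dall'Anese, ``Bounds for the tracking error of first-order online optimization methods,'' arXiv:2003.02400, 2020.

\bibitem{nemirovski} A.~S.~Nemirovsky and D.~B.~Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{braverman} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth, ``The gradient complexity of linear regression,'' in \emph{Proc. COLT}, 2020. arXiv:1911.02212.

\bibitem{chewi} S.~Chewi, J.~de~Dios~Pont, J.~Li, C.~Lu, and S.~Narayanan, ``Query lower bounds for log-concave sampling,'' in \emph{Proc. FOCS}, 2023.

\bibitem{derezinski} M.~Derezi\'nski, E.~N.~Epperly, and R.~A.~Meyer, ``The matrix-vector complexity of $Ax=b$,'' arXiv:2602.04842, 2026.

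\bibitem{shamir} O.~Shamir, ``A simple complexity lower bound for solving $Ax=b$,'' arXiv:2609.10874, 2026.

\bibitem{celentano} M.~Celentano, A.~Montanari, and Y.~Wu, ``The estimation error of general first order methods,'' in \emph{Proc. COLT}, 2020.

\bibitem{marsden} A.~Marsden, V.~Sharan, A.~Sidford, and G.~Valiant, ``Efficient convex optimization requires superlinear memory,'' in \emph{Proc. COLT}, 2022.

\bibitem{menart} M.~Menart, A.~Nikolov, and O.~Shamir, ``Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory,'' arXiv:2607.24827, 2026.

\bibitem{aaronson} S.~Aaronson, ``Limitations of quantum advice and one-way communication,'' \emph{Theory of Computing}, vol.~1, pp.~1--28, 2005.

\bibitem{chung} K.-M.~Chung, S.~Guo, Q.~Liu, and L.~Qian, ``Tight quantum time-space tradeoffs for function inversion,'' in \emph{Proc. FOCS}, 2020.

\bibitem{nicolaides} R.~A.~Nicolaides, ``Deflation of conjugate gradients with applications to boundary value problems,'' \emph{SIAM J. Numer. Anal.}, vol.~24, no.~2, pp.~355--365, 1987.

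\bibitem{bochnak} J.~Bochnak, M.~Coste, and M.-F.~Roy, \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{tannenbaum} A.~Tannenbaum, ``Feedback stabilization of linear dynamical plants with uncertainty in the gain factor,'' \emph{Int. J. Control}, vol.~32, no.~1, pp.~1--16, 1980.

\bibitem{boucheron} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{davidson} K.~R.~Davidson and S.~J.~Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1. North-Holland, 2001, pp.~317--366.
\end{thebibliography}

\end{document}
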